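# The Newsvendor under Demand Ambiguity: The Exact Asymptotic Cost of Maximum-Entropy Learning in Smooth Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saghafian and Tomlin (2016) introduced Second Order Belief Maximum Entropy (SOBME), a rule by which a repeated newsvendor learns from demand observations and from bounds on the mean and tails of demand. They bounded its average extra cost over $T$ periods by $O(\sqrt{\log T/T})$. We sharpen this guarantee for smooth, finite-dimensional models that contain and identify the true distribution, with exogenous bounds that are correct and never loosen. We add a constraint qualification, and show by example that without some such condition the cost need not vanish. Under it, the cost is $o(T^{-1/2})$, and it is $O(\log T/T)$ if the demand density is continuous and positive at the optimal quantity. If, in addition, the slacks of the bounds, scaled by $\sqrt t$, have a nondegenerate limit, we identify the leading constant. It is given by a Gaussian vector conditioned on a convex set built from the bounds. In this regime, a lone one-sided bound that equals the true mean saves nothing to first order, whereas a slightly looser one can. Correct bounds never raise the constant in a one-parameter model, but with $d$ parameters they can multiply it by a factor arbitrarily close to $d$. The cost results extend to a newsvendor with constant ambiguity aversion.

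*Keywords:* data-driven newsvendor; maximum entropy; cost of ambiguity; value of information; reflected diffusion.

## 1. Introduction

A firm that stocks a new product learns about demand in two ways. Sales accumulate, and market research narrows the plausible range of the mean and of the tail probabilities. Saghafian and Tomlin (2016), hereafter ST, proposed SOBME as a way to use both sources. In each period the decision maker (DM) applies Bayes' rule to a belief over demand distributions. The DM then makes the smallest change, in relative entropy, that brings this belief into line with the current bounds.

The performance guarantee of ST (their Theorem 6) concerns the *cost of ambiguity* $c_T$. This is the expected average extra cost over $T$ periods, relative to a DM who knows the demand distribution. For bounded demand and a smooth model with a scalar index, it states that $c_T=O(\sqrt{\log T/T})$. That bound is the same whether the research is precise or absent, so it cannot tell a manager what the research is worth.

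Our theoretical results apply to smooth models of any finite dimension $d$ that contain and identify the true distribution, with correct bounds that never loosen. Under a constraint qualification, we show that $c_T=o(T^{-1/2})$ without any assumption on the density near the optimal quantity $q^*$. Suppose further that the true density $f^*$ is continuous and positive at $q^*$, and that the slacks of the bounds have a nondegenerate limit on the scale $t^{-1/2}$. We then prove that

$$
c_T=\left(\frac{p+h}{2f^*(q^*)}\,\mathbb E\big[(v\cdot Z_K)^2\big]+o(1)\right)\frac{\log T}{T}. \tag{1}
$$

Here $p$ and $h$ are the unit shortage and holding costs, and $v$ is the sensitivity of the service level to the model parameter. The vector $Z_K$ is the usual Gaussian estimation error, *conditioned* to lie in a convex set $K$ that encodes the bounds. We obtain a corresponding formula when the density vanishes polynomially at $q^*$.

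The constraint qualification is not among the hypotheses of ST, and some addition of this kind is unavoidable. We give an example that meets their hypotheses as printed and has a cost bounded away from zero.

For a manager, (1) prices the research. Under its assumptions, an interval that keeps one standard error on each side of the true mean removes about 71% of the leading cost in a one-parameter model. A one-sided bound at that distance removes about 29%, while a one-sided bound placed exactly at the true mean removes nothing. With several parameters, correct tail bounds can increase the cost, by a factor of at most $d$.

We review related work in §2 and set out the model in §3. Beliefs are analyzed in §4 and costs in §5. Section 6 evaluates the bounds, §7 treats ambiguity aversion, and §8 concludes. Appendix A states the published results that we use, and Appendix B contains the proofs.

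## 2. Literature Review

When the DM has data only, the rates are well understood. Sample average approximation (SAA) has per-period regret $O(t^{-1/2})$ in general, and $O(1/t)$ when the density is bounded below near $q^*$; see Besbes and Muharremoglu (2013), Lin et al. (2022), and Lyu et al. (2024). Chen and Ma (2024) establish the intermediate exponents with matching lower bounds, and Besbes and Mouchtaki (2023) compute worst-case relative regret at each sample size. Our exponents are those of Chen and Ma. Our contribution is to prove them for SOBME and to find the constants, which can be strictly below the constant of SAA.

That a correct parametric model improves on SAA is classical; see Elmachtoub et al. (2023) for a recent treatment. Lam and Wang (2026) show that correct side information, in the form of moment equalities, can reduce the leading constant through a perturbation of the SAA solution. Our setting differs in that (i) the information consists of possibly infinitely many inequalities, (ii) these move over time, and (iii) each correction is carried into all later beliefs.

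SOBME builds on Giffin and Caticha (2007), and its correction step is an information projection (Csiszár 1975; see Tabri 2021 for infinitely many inequalities). Projections onto a convex set do not increase the divergence from its members, a fact that Herbster and Warmuth (2001) use in online learning. Our inequality (7) is a pointwise form of this idea. We also borrow the testing argument of Schwartz (1965), the control of exceptional events in Clarke and Barron (1990), and the square-root martingale technique of Walker (2004).

A constraint imposed once on a likelihood estimator leads to a *projected* Gaussian limit (Chernoff 1954). Repeated projection leads instead to reflected diffusions, as Buche and Kushner (2002) show for stochastic approximation on a fixed constraint set. Theirs is the closest precedent for our limit law, and our comparison of paths follows Tanaka (1979). In our problem the state is a whole belief, the constraints can move at the statistical rate, and expected costs require convergence of moments. We know of no earlier determination of the cost of SOBME.

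## 3. The Model

Demands $D_1,D_2,\dots$ are i.i.d. with density $f^*=f^{\omega^*}$ and distribution function $F^*$. The ambiguity set is a jointly measurable family $\{f^\omega:\omega\in\Omega\}$ of densities, all positive on a common support $\mathcal D\subset[0,\infty)$. The set $\Omega\subset\mathbb R^d$ is Borel, and $\omega^*$ is in its interior. We write $F^\omega$ and $m(\omega)$ for the distribution function and mean of $f^\omega$. For a density $\mu$ on $\Omega$, we write $\mu(g)=\int g\mu\,d\omega$.

**Beliefs.** The DM starts from a density $\mu_0$. After observing $D_t$, the DM forms $\tilde\mu_t(\omega)\propto\mu_{t-1}(\omega)f^\omega(D_t)$. The new belief $\mu_t$ minimizes $d_{KL}(\mu\|\tilde\mu_t)$ subject to

$$
\underline m_t\le\mu(m)\le\overline m_t,\qquad \int(1-F^\omega(u))\,\mu(\omega)\,d\omega\le b_t(u)\quad(u\in\mathcal U). \tag{2}
$$

This is the updating program of ST, and $\mu_t$ is their $f_{t+1}$. The bounds are deterministic, and the set $\mathcal U$ of thresholds may be empty, finite, or infinite. A missing bound can be recorded as a vacuous one, so we allow $b_t(u)>1$.

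Index the constraints by $J=\{+,-\}\cup\mathcal U$, and put

$$
\psi_\pm(\omega)=\pm\big(m(\omega)-m(\omega^*)\big),\qquad \psi_u(\omega)=F^*(u)-F^\omega(u).
$$

Then (2) reads $\mu(\psi_j)\le s_t(j)$ for all $j\in J$, where $s_t(j)$ is the *slack* of bound $j$ at the true distribution. For example, $s_t(+)=\overline m_t-m(\omega^*)$.

**Definition 1 (Coherent Information).** The information is coherent if, for each $j$, the slack $s_t(j)$ is nonnegative and nonincreasing in $t$.

**Costs.** Let $\tau=p/(p+h)$ and $q^*=\inf\{q:F^*(q)\ge\tau\}$. Let $\hat f_t=\int f^\omega\mu_t(\omega)\,d\omega$, with distribution function $\hat F_t$. The DM orders $Q_{t+1}=\inf\{q:\hat F_t(q)\ge\tau\}$. The extra expected cost of an order $q$ is

$$
\mathcal R(q)=(p+h)\int_{q^*}^q\big(F^*(x)-\tau\big)\,dx .
$$

We study $R_t=\mathbb E\,\mathcal R(Q_{t+1})$ and the cost of ambiguity $c_T=T^{-1}\sum_{t=0}^{T-1}R_t$.

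Our first two conditions follow ST and Clarke and Barron (1990). We write out the usual information identity, and we allow unbounded demand.

**Condition 1 (Smoothness).** Let $\ell(\omega,\xi)=\log(f^\omega(\xi)/f^*(\xi))$.

(i) On a ball around $\omega^*$, $\ell(\cdot,\xi)$ is twice continuously differentiable. The supremum of $\|\nabla^2\ell(\cdot,D)\|$ over this ball is square integrable.

(ii) The score $\dot\ell=\nabla\ell(\omega^*,\cdot)$ has mean zero, and $I=\mathbb E[\dot\ell\dot\ell^\top]=-\mathbb E\nabla^2\ell(\omega^*,D)$ is positive definite.

(iii) The density $\mu_0$ is continuous and positive at $\omega^*$.

(iv) Either $\mathcal D$ is bounded, or $m$ is bounded on $\Omega$ and twice continuously differentiable near $\omega^*$.

**Condition 2 (Soundness).** If $F^{\omega_n}\to F^*$ weakly, then $\omega_n\to\omega^*$.

Under Condition 1 the functions $\psi_j$ are uniformly bounded, so we may take the slacks to be bounded. The gradients $a_j=\nabla\psi_j(\omega^*)$ exist and are uniformly bounded (see B.1). We also set

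$$
v=\nabla_\omega F^\omega(q^*)\big|_{\omega^*}=\mathbb E\big[\dot\ell(D)\mathbf 1\{D\le q^*\}\big].
$$

The remaining conditions concern the bounds. Each may be met in either of two cases, the second of which accommodates an exactly known mean.

- *Case A:* $J_0=J$ and $\mathcal H=\mathbb R^d$.
- *Case B:* $a_+\ne0$, $J_0=\mathcal U$, and $\mathcal H=\{z:a_+\cdot z=0\}$.

**Condition 3 (Qualification).** In Case A or Case B, there is $z_0\in\mathcal H$ such that

$$
\zeta_t:=\inf\{s_t(j):j\in J_0,\ a_j\cdot z_0>-1\}
$$

satisfies $t\zeta_t/\log t\to\infty$, where $\inf\varnothing=\infty$.

With $z_0=0$, Condition 3 covers all bounds whose smallest slack shrinks more slowly than $(\log t)/t$. If $\nabla m(\omega^*)\neq0$, Case B places no further restriction on the mean bounds. A nonzero $z_0$ admits exact tail bounds, provided one direction relaxes all of them.

**Condition 4 (Limiting Information).** There is $k:J\to[0,\infty]$ such that, for every finite $A$,

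$$
\sup_{j\in J}\big|\min\{\sqrt t\,s_t(j),A\}-\min\{k(j),A\}\big|\to0 .
$$

Moreover, in Case A, or in Case B with $k(+)=k(-)=0$, there are $z_1\in\mathcal H$ and $\eta>0$ such that $a_j\cdot z_1+\eta\le k(j)$ for all $j\in J_0$.

Condition 4 implies Condition 3 in the same case. Indeed, with $z_0=2z_1/\eta$, the inequality $a_j\cdot z_0>-1$ forces $k(j)>\eta/2$, so eventually $\zeta_t\ge\eta/(4\sqrt t)$.

**Definition 2 (Conditioned Error).** Under Condition 4, let

$$
K=\{z\in\mathcal H:a_j\cdot z\le k(j)\text{ for all }j\in J_0\}.
$$

Let $Z_K$ have density proportional to $e^{-z^\top Iz/2}\mathbf 1_K(z)$ with respect to Lebesgue measure on $\mathcal H$. If $\mathcal H=\{0\}$, let $Z_K=0$.

The set $K$ is closed and convex, contains $0$, and has $z_1$ as an interior point relative to $\mathcal H$.

## 4. Beliefs under Repeated Moment and Tail Corrections

In this section and in Appendix B, we apply an affine change of index so that $\omega^*=0$ and $I=\mathrm{Id}$. This changes neither the orders nor the law of $v\cdot Z_K$.

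### 4.1. Outline of the Analysis

Every correction multiplies the belief by an exponential factor, and these factors accumulate. We first show that their product can shift the belief but cannot distort its shape. The belief is therefore described, to first order, by a single vector $X_t$. Data move this vector randomly, and the corrections push it back when it reaches the boundary of $K$. In logarithmic time it behaves as a reflected Ornstein–Uhlenbeck process, whose stationary law is that of $Z_K$.

### 4.2. Formal Development

A multiplier for the constraints in $J_0$ is a positive linear functional $\lambda$ on the bounded functions of $j\in J_0$. For finite $J_0$, it is a vector of nonnegative weights. We write $|\lambda|=\lambda(1)$, and we apply $\lambda$ coordinatewise to $a=(a_j)$.

**Lemma 1 (Multipliers).** *Suppose the information is coherent and Conditions 1 and 3 hold. Then each update has a unique solution, and*

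$$
\mu_t\propto\tilde\mu_te^{-g_t},\qquad g_t(\omega)=\lambda_t(\psi(\omega))+\beta_t\psi_+(\omega), \tag{3}
$$

*for a multiplier $\lambda_t$ and a real number $\beta_t$, with $\beta_t=0$ in Case A. They satisfy*

$$
\lambda_t(\mu_t(\psi))=\lambda_t(s_t),\qquad \beta_t\,\mu_t(\psi_+)\ge0. \tag{4}
$$

The form (3) is Corollary 1 of ST. The lemma supplies the existence of the multipliers under our conditions.

Let $L_t,S_t,G_t,\Lambda_t,B_t$ be the sums over $i\le t$ of $\ell(\cdot,D_i),\dot\ell(D_i),g_i,\lambda_i,\beta_i$, respectively. Then

$$
\mu_t=\mu_0e^{L_t-G_t}/N_t,\qquad N_t=\int\mu_0e^{L_t-G_t}\,d\omega. \tag{5}
$$

Define

$$
\theta_t=\nabla(L_t-G_t)(0)=S_t-\Lambda_t(a)-B_ta_+,\qquad X_t=\theta_t/\sqrt t. \tag{6}
$$

Because $G_t(0)=0$, the beliefs determine $N_t$ and $\theta_t$ even if the multipliers are not unique. Finally, let $M_t=\prod_{i\le t}\hat f_{i-1}(D_i)/f^*(D_i)$, which is a martingale with mean one.

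**Lemma 2 (Normalizing Constant).** *Under the hypotheses of Lemma 1,*

$$
N_t\le N_{t-1}\,\frac{\hat f_{t-1}(D_t)}{f^*(D_t)}\,e^{-\lambda_t(s_t)}. \tag{7}
$$

*Hence $N_t$ is a supermartingale with $N_0=1$, and $N_t\le M_te^{-\Lambda_t(s_t)}$.*

### 4.3. Asymptotic Behavior: Convergence Rate and Limit Law

**Lemma 3 (Local Form of the Belief).** *Suppose the information is coherent and Conditions 1–3 hold. There is a constant $C$ with the following property. For each $\gamma>0$ there are events $\mathcal E_t$, determined by $D_1,\dots,D_t$, such that $\Pr(\bigcup_{i\ge t}\mathcal E_i^c)=o(1/t)$ and, on $\mathcal E_t$:*

(i) $C^{-1}e^{|X_t|^2/4}\le t^{d/2}N_t\le Ce^{|X_t|^2}$.

(ii) *Each of the following is at most $\gamma(1+|X_t|)$:*

$$
\big\|\sqrt t(\hat f_t-f^*)-f^*\,\dot\ell\cdot X_t\big\|_1,\qquad \sup_{j\in J}\big|\sqrt t\,\mu_t(\psi_j)-a_j\cdot X_t\big|,\qquad \sqrt t\,\mu_t(|\omega|^2\wedge1).
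$$

**Theorem 1 (Rate of Convergence).** *Suppose the information is coherent and Conditions 1–3 hold. Then $X_t=O_P(1)$, and the sequence $t\|\hat f_t-f^*\|_1^2$ is uniformly integrable. In particular, $\mathbb E\|\hat f_t-f^*\|_1^2=O(1/t)$.*

**Theorem 2 (Limit Law).** *Suppose the information is coherent and Conditions 1, 2, and 4 hold. Then $X_t$ converges in distribution to $Z_K$.*

## 5. Newsvendor's Cost of Ambiguity: A Sharp Performance Guarantee

We now pass from beliefs to costs. The first result bounds the cost of each period, and it does not require the scaled slacks to converge.

**Theorem 3 (Performance Guarantee).** *Suppose the information is coherent and Conditions 1–3 hold.*

(i) *We have $R_t=o(t^{-1/2})$, and hence $c_T=o(T^{-1/2})$.*

(ii) *If $|F^*(q)-\tau|\ge\varphi|q-q^*|^\nu$ near $q^*$ for some $\varphi>0$ and $\nu\ge1$, then $R_t=O(t^{-(\nu+1)/(2\nu)})$. For $\nu=1$, this gives $c_T=O(\log T/T)$.*

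Our main result identifies the leading term.

**Theorem 4 (Exact Cost of Ambiguity).** *Suppose the information is coherent and Conditions 1, 2, and 4 hold. Then $\sqrt t\,(\tau-F^*(Q_{t+1}))$ converges in distribution to $v\cdot Z_K$, with convergence of second moments. If also $|F^*(q)-\tau|\sim\varphi|q-q^*|^\nu$ as $q\to q^*$, for some $\varphi>0$ and $\nu\ge1$, then*

$$
t^{(\nu+1)/(2\nu)}R_t\ \longrightarrow\ \kappa:=\frac{p+h}{(\nu+1)\varphi^{1/\nu}}\;\mathbb E|v\cdot Z_K|^{1+1/\nu}.
$$

*Consequently,*

$$
c_T=\begin{cases}(\kappa+o(1))\dfrac{\log T}{T},&\nu=1,\\[2mm] \Big(\dfrac{2\nu\kappa}{\nu-1}+o(1)\Big)T^{-(\nu+1)/(2\nu)},&\nu>1.\end{cases}
$$

Formula (1) is the case $\nu=1$, $\varphi=f^*(q^*)$.

Every $\nu\ge1$ occurs with $\kappa>0$. To see this, take any $f^*$ on $[0,1]$ with the required behavior at $q^*$, use vacuous bounds, and let

$$
f^\omega(\xi)=f^*(\xi)\big[1+\omega(\mathbf 1\{\xi\le q^*\}-\tau)\big],\qquad |\omega|\le1/2 .
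$$

Then $K=\mathbb R$ and $v=\tau(1-\tau)$. Letting $\nu$ grow shows that the exponent $1/2$ in Theorem 3(i) cannot be increased.

The next result shows that Condition 3 cannot simply be dropped, and that Theorem 6 of ST needs an additional hypothesis as well.

**Proposition 1 (Failure without a Qualification).** *There is a model with $d=1$ and $\mathcal D=[0,1]$ that satisfies Conditions 1 and 2, together with coherent bounds whose slacks are positive in every period, for which $\liminf_T c_T>0$.*

## 6. The Value of Moment and Tail Bounds

Throughout this section, the information is coherent, Conditions 1 and 2 hold, $v\ne0$, and $f^*$ is continuous and positive at $q^*$. We use two benchmarks:

$$
\kappa_0=\frac{p+h}{2f^*(q^*)}\,v^\top I^{-1}v,\qquad \kappa_{\rm SAA}=\frac{p+h}{2f^*(q^*)}\,\tau(1-\tau).
$$

The first is the value of $\kappa$ when $K=\mathbb R^d$, as happens when the slacks stay uniformly positive. The second is the classical constant of SAA (see, e.g., Lam and Wang 2026, Example 2). By Bessel's inequality, $\kappa_0\le\kappa_{\rm SAA}$. The inequality is strict unless $\mathbf 1\{D\le q^*\}-\tau$ is a linear function of the score.

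**Corollary 1 (Mean Bounds).** *Suppose there are no tail bounds, $a_+\ne0$, and*

$$
\sqrt t\,s_t(\pm)\big/(a_+^\top I^{-1}a_+)^{1/2}\to x_\pm\in[0,\infty].
$$

*Then Condition 4 holds, and*

$$
\frac{\kappa}{\kappa_0}=1-\varrho^2\,\frac{x_+\phi(x_+)+x_-\phi(x_-)}{\Phi(x_+)-\Phi(-x_-)},\qquad \varrho^2=\frac{(v^\top I^{-1}a_+)^2}{(v^\top I^{-1}v)(a_+^\top I^{-1}a_+)} .
$$

*Here $\phi$ and $\Phi$ are the standard normal density and distribution function. We read $x\phi(x)$ as $0$ at infinity, and the fraction multiplying $\varrho^2$ as $1$ when $x_+=x_-=0$.*

The numbers $x_\pm$ are the distances from the bounds to the true mean, measured in standard errors. When $d=1$ we have $\varrho^2=1$, and the formula gives the following values.

| Information on the mean | $(x_-,x_+)$ | $\kappa/\kappa_0$ |
|---|---|---|
| Fixed bounds with positive slack | $(\infty,\infty)$ | $1$ |
| Upper bound equal to the true mean | $(\infty,0)$ | $1$ |
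| Upper bound one standard error away | $(\infty,1)$ | $0.71$ |
| Both bounds one standard error away | $(1,1)$ | $0.29$ |
| Mean known exactly | $(0,0)$ | $0$ |

The second row reflects the memory of SOBME. Each upward error is removed when it occurs, and the correction is never reversed. The belief is thus left with a downward error of the same limiting mean square.

As an illustration, let demand be exponential with unknown mean in $[10,20]$ and true mean $15$. Then $\kappa_0/\kappa_{\rm SAA}=(1-\tau)\log^2(1-\tau)/\tau$. This ratio is about $0.64$ at $\tau=0.75$ and tends to zero as $\tau\to1$, in line with the advantage that ST observe numerically at high service levels. With the bounds $15\pm15/\sqrt t$, the ratio $\kappa/\kappa_{\rm SAA}$ at $\tau=0.75$ is about $0.19$.

**Corollary 2 (Largest Harm from Correct Bounds).** *Under Condition 4, $\kappa\le d\,\kappa_0$. In particular, $\kappa\le\kappa_0\le\kappa_{\rm SAA}$ when $d=1$. For every $d$, there are models with $d$ fixed and correct tail bounds in which $\kappa/\kappa_0$ is arbitrarily close to $d$.*

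## 7. Repeated Newsvendor under Ambiguity Aversion

ST also consider a DM with the smooth preferences of Klibanoff et al. (2005). Let $U^\omega(q)$ be the expected newsvendor cost of an order $q$ under $f^\omega$. A DM with constant ambiguity aversion $\alpha>0$ updates beliefs as before and orders

$$
Q_{t+1}\in\arg\min_{q\ge0}\int e^{\alpha U^\omega(q)}\mu_t(\omega)\,d\omega. \tag{8}
$$

ST give no rate for this policy. Under our conditions, ambiguity aversion has no effect on the leading term of the cost.

**Theorem 5 (Ambiguity Aversion).** *For each fixed $\alpha>0$, Theorems 3 and 4 hold for the orders (8), with the same hypotheses and the same $\kappa$.*

## 8. Conclusion

For smooth, sound, finite-dimensional models with coherent bounds that satisfy a constraint qualification, we replaced the $O(\sqrt{\log T/T})$ guarantee for SOBME by $o(T^{-1/2})$. When the scaled slacks have a nondegenerate limit and $F^*$ grows like a power at $q^*$, we found the leading term. In that regime the bounds affect the leading cost only through the convex set $K$.

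The results are asymptotic for a fixed true distribution, and they treat the bounds as exogenous. We do not claim that Condition 3 is the weakest possible qualification. Section 6 also shows that SOBME can make poor use of one-sided information, which suggests studying rules that are able to reverse earlier corrections.

## Appendix A. Published Results Used in the Proofs

We use the maximal inequalities of Doob and Ville, Donsker's theorem, Skorokhod's representation theorem, and the following four results.

**(A1)** (Csiszár 1975, Theorem 2.1.) Suppose a convex set of probability measures is closed in total variation and has a member of finite divergence from $\tilde\mu$. Then $d_{KL}(\cdot\|\tilde\mu)$ has a unique minimizer on that set.

**(A2)** (Luenberger 1969, §8.3, Theorem 1.) Let $F$ be a real convex function on a convex set $\mathcal P$. Let $G$ be a convex map from $\mathcal P$ into an ordered normed space, with $-G(x_1)$ interior to the positive cone for some $x_1$. If $x_0$ minimizes $F$ subject to $G\le0$, then there is a positive continuous linear functional $\lambda$ such that $x_0$ minimizes $F+\lambda(G)$ on $\mathcal P$ and $\lambda(G(x_0))=0$.

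**(A3)** (Massart 1990.) The empirical distribution function of $t$ i.i.d. observations is at uniform distance at least $\delta$ from the true one with probability at most $2e^{-2t\delta^2}$.

**(A4)** (Tanaka 1979, Theorem 4.1; for the stationary law, Lehec 2023, §2.) Let $K$ be a closed convex set with nonempty interior in a Euclidean space, and let $W$ be a standard Brownian motion. The equation

$$
dY_u=dW_u-\tfrac12Y_u\,du-d\Xi_u
$$

has a continuous solution in $K$. Here $\Xi$ is continuous with locally finite variation, and $d\Xi_u$ points along an outward normal of $K$ at $Y_u$. Thus $\int(z_u-Y_u)\cdot d\Xi_u\le0$ for every bounded measurable $K$-valued path $z$. The law with density proportional to $e^{-|z|^2/2}\mathbf 1_K(z)$ is stationary.

## Appendix B. Proofs

The letters $c$ and $C$ denote positive deterministic constants that may change from line to line. The multipliers enter only through pathwise relations, so they need not be selected measurably.

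### B.1. Preliminaries

*Taylor bounds.* Fix a small $r_0>0$ such that Condition 1 applies on $|\omega|\le r_0$ and $\mu_0$ is bounded away from zero there. On this ball, write $\ell=\omega\cdot\dot\ell+\ell_2$, where $\mathbb E|\ell_2|\le C|\omega|^2$. We have $e^\ell-1-\ell\ge0$, $\mathbb Ee^\ell=1$, and $\mathbb E\dot\ell=0$. Therefore

$$
\mathbb E|e^\ell-1-\omega\cdot\dot\ell|\le\mathbb E(e^\ell-1-\ell)+\mathbb E|\ell_2|\le2\,\mathbb E|\ell_2|.
$$

Integrating over tails, and using Condition 1(iv) for the mean, we obtain

$$
\|f^\omega-f^*(1+\omega\cdot\dot\ell)\|_1+\sup_j|\psi_j(\omega)-a_j\cdot\omega|\le C|\omega|^2\qquad(|\omega|\le r_0). \tag{9}
$$

Here $a_u=\mathbb E[\dot\ell(D)\mathbf 1\{D\ge u\}]$, so $\sup_j|a_j|<\infty$.

*Averages.* If $\bar Y_t$ is the average of $t$ i.i.d. centered vectors with finite variance, then

$$
\Pr\Big(\sup_{i\ge t}|\bar Y_i|>\epsilon\Big)=o(1/t)\qquad\text{for each }\epsilon>0. \tag{10}
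$$

Indeed, $(|\bar Y_i|-\epsilon/2)^+$ is a reversed submartingale. Doob's inequality bounds the probability by $(2/\epsilon)^2\,\mathbb E[|\bar Y_t|^2;|\bar Y_t|>\epsilon/2]$. The sequence $t|\bar Y_t|^2$ is uniformly integrable, because it converges in law to a limit with the same mean. This gives (10).

*Test beliefs.* In Case A, let $z^\pm=z_0$. In Case B, let $z^\pm=z_0\pm ca_+$, with $c>0$ so small that $\sup_j|c\,a_j\cdot a_+|\le1/2$. Put

$$
\eta_t=\frac{\min\{\zeta_t,t^{-1/2}\}}{1+\sup_{j,\pm}|a_j\cdot z^\pm|},
$$

so that $t\eta_t/\log t\to\infty$. For every $j\in J_0$ we have $s_t(j)-\eta_t\,a_j\cdot z^\pm\ge\eta_t/2$. If $a_j\cdot z_0\le-1$, this follows from $s_t(j)\ge0$. Otherwise it follows from $s_t(j)\ge\zeta_t$.

Let $\rho_t^\pm$ be the uniform density on the ball with center $\eta_tz^\pm$ and radius $t^{-1/2}$. By (9), $\rho_t^\pm(\psi_j)=\eta_t\,a_j\cdot z^\pm+O(1/t)$ uniformly in $j$. Hence, for large $t$,

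$$
\rho_t^\pm(\psi_j)\le s_t(j)-\eta_t/4\quad(j\in J_0),\qquad\text{and in Case B,}\quad\pm\rho_t^\pm(\psi_+)\ge c\eta_t. \tag{11}
$$

### B.2. Proof of Lemma 1

We use induction on $t$. The earlier functions $g_i$ are bounded, so $\tilde\mu_t$ is bounded away from zero on $|\omega|\le r_0$. For large $n\ge t$, the beliefs $\rho_n^\pm$ therefore have finite divergence from $\tilde\mu_t$. By (11) and coherence, they satisfy the period-$t$ constraints in $J_0$ with a uniform margin. In Case B, their mixtures attain every value of $\mu(\psi_+)$ in a neighborhood of zero.

In both cases, then, some feasible belief has finite divergence. The feasible set is convex, and it is closed in total variation because the $\psi_j$ are bounded. By (A1), $\mu_t$ exists and is unique.

In Case B, let $\mathcal V(y)$ be the infimum of the divergence over beliefs that satisfy the constraints in $J_0$ and have $\mu(\psi_+)=y$. This function is convex, nonnegative, and finite near zero. The point $y_t=\mu_t(\psi_+)$ minimizes it over $[-s_t(-),s_t(+)]$, an interval that contains zero. By the subdifferential sum rule, $y_t$ minimizes $\mathcal V(y)+\beta_ty$ over $\mathbb R$ for some $\beta_t$ in the normal cone of this interval at $y_t$. In particular, $\beta_ty_t\ge0$. In Case A, set $\beta_t=0$.

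Thus $\mu_t$ minimizes $d_{KL}(\mu\|\tilde\mu_t)+\beta_t\mu(\psi_+)$ subject only to the constraints in $J_0$. Apply (A2) on the beliefs of finite divergence, with constraint values in $\ell^\infty(J_0)$. This gives $\lambda_t$ and the first part of (4).

The map $\omega\mapsto(\psi_j(\omega))_j$ is bounded and measurable. Its range is separable, because the distribution functions are continuous. It is therefore Bochner integrable, and $\lambda_t$ commutes with integration over $\omega$. So $\mu_t$ minimizes $d_{KL}(\mu\|\tilde\mu_t)+\mu(g_t)$ without constraints. Up to a constant, this objective is the divergence of $\mu$ from the normalization of $\tilde\mu_te^{-g_t}$, which proves (3). ∎

### B.3. Proof of Lemma 2

By (5),

$$
N_t=N_{t-1}\,\frac{\hat f_{t-1}(D_t)}{f^*(D_t)}\,\tilde\mu_t(e^{-g_t}).
$$

By (3), $0\le d_{KL}(\mu_t\|\tilde\mu_t)=-\mu_t(g_t)-\log\tilde\mu_t(e^{-g_t})$. By (4), $\mu_t(g_t)\ge\lambda_t(s_t)\ge0$. These relations give (7) and the supermartingale property. The last claim follows by iterating (7), since $s_i\ge s_t$ for $i\le t$. ∎

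### B.4. Proof of Lemma 3

Fix $\epsilon\in(0,1/16]$. In this proof, the constants $c$ and $C$ do not depend on $\epsilon$ or on the number $\epsilon'$ introduced below.

*Step 1: the events.* Let $H_r(\xi)=\sup_{|\omega|\le r}\|\nabla^2\ell(\omega,\xi)-\nabla^2\ell(0,\xi)\|$. By continuity and dominated convergence, we can choose $0<r\le\min\{r_0,\epsilon\}$ so that $\mathbb EH_r\le\epsilon/4$ and $|\log(\mu_0(\omega)/\mu_0(0))|\le\epsilon$ on $|\omega|\le r$. By Condition 2, there is $\delta>0$ with $\|F^\omega-F^*\|_\infty\ge2\delta$ for all $|\omega|>r$.

For $\epsilon'>0$ to be chosen, let $\mathcal E_t$ be the event that

$$
\frac1t\sum_{i\le t}H_r(D_i)\le\frac\epsilon2,\qquad \Big\|\frac1t\nabla^2L_t(0)+\mathrm{Id}\Big\|\le\frac\epsilon2,\qquad |S_t|\le\epsilon't,
$$

$$
M_t\le t^2,\qquad \int_{|\omega|>r}\mu_0e^{L_t}\,d\omega\le e^{-\delta^2t}.
$$

By (10), the probability that one of the first three requirements fails at some time $i\ge t$ is $o(1/t)$. For the fourth, Ville's inequality gives the bound $t^{-2}$.

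For the fifth, let $A_t$ be the event that the empirical distribution function is within $\delta$ of $F^*$. By (A3), $\Pr(A_t^c)\le2e^{-2\delta^2t}$ and

$$
\mathbb E\Big[\mathbf 1_{A_t}\int_{|\omega|>r}\mu_0e^{L_t}\,d\omega\Big]=\int_{|\omega|>r}\mu_0(\omega)\,{\Pr}_\omega(A_t)\,d\omega\le2e^{-2\delta^2t}.
$$

By Markov's inequality, the fifth requirement fails with probability at most $4e^{-\delta^2t}$. Hence $\Pr(\bigcup_{i\ge t}\mathcal E_i^c)=o(1/t)$.

From now on we work on $\mathcal E_t$, with $t$ above a deterministic threshold. Below that threshold we redefine $\mathcal E_t$ to be empty.

*Step 2: the accumulated multipliers.* Taylor's theorem gives

$$
\big|L_t(\omega)-S_t\cdot\omega+t|\omega|^2/2\big|\le\epsilon t|\omega|^2/2\qquad(|\omega|\le r). \tag{12}
$$

Let $\rho=\rho_t^-$ if $B_t\ge0$, and $\rho=\rho_t^+$ otherwise. Lemma 2 and Jensen's inequality give

$$
2\log t-\Lambda_t(s_t)\ge\log N_t\ge\rho(L_t)-\rho(G_t)-d_{KL}(\rho\|\mu_0).
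$$

By (11), $\Lambda_t(s_t)-\rho(G_t)\ge c\eta_t(|\Lambda_t|+|B_t|)$. By (12), $\rho(L_t)\ge-C\eta_t|S_t|-C$. Also, $d_{KL}(\rho\|\mu_0)\le C\log t$. Combining these bounds,

$$
|\Lambda_t|+|B_t|\le C|S_t|+C(\log t)/\eta_t\le C\epsilon't .
$$

Using (9) and the boundedness of the $\psi_j$, choose $\epsilon'$ so small that

$$
|\theta_t|\le rt/2,\qquad \sup_\Omega|G_t|\le\delta^2t/2,\qquad |G_t(\omega)-\nabla G_t(0)\cdot\omega|\le\epsilon t|\omega|^2/2\quad(|\omega|\le r).
$$

*Step 3: the normalizing constant.* Write $X=X_t$ and $\sqrt t\,\omega=X+y$. On $|\omega|\le r$, Step 2 gives

$$
\mu_0e^{L_t-G_t}=\mu_0(0)\exp\big\{|X|^2/2-|y|^2/2+E(y)\big\},\qquad |E(y)|\le\epsilon(1+2|X|^2+2|y|^2). \tag{13}
$$

This region contains the ball $|y|\le r\sqrt t/2$. Its contribution to $t^{d/2}N_t$ therefore lies between $ce^{3|X|^2/8}$ and $Ce^{5|X|^2/8}$. The region $|\omega|>r$ contributes at most $t^{d/2}e^{-\delta^2t/2}$. This proves (i), and also

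$$
\mu_t\{|\omega|>r\}\le Ct^{d/2}e^{-\delta^2t/2}. \tag{14}
$$

*Step 4: the mean.* Let $\langle\cdot\rangle$ denote expectation under $\mu_t$ conditioned on $|\omega|\le r$. By (13), $\langle e^{|y|^2/8}\rangle\le Ce^{4\epsilon|X|^2}$. Jensen's inequality then gives $\langle|y|^2\rangle\le C+32\epsilon|X|^2$.

If $|X|>\epsilon^{-1/4}$, it follows that $|\langle y\rangle|\le C\epsilon^{1/4}|X|$. If $|X|\le\epsilon^{-1/4}$, then $|E(y)|\le3\sqrt\epsilon+2\epsilon|y|^2$, and so

$$
|e^{E(y)}-1|\le C\sqrt\epsilon\,(1+|y|^2)\,e^{|y|^2/8}.
$$

Since $\int_{\mathbb R^d}ye^{-|y|^2/2}dy=0$ and the region contains $|y|\le r\sqrt t/2$, we get $|\langle y\rangle|\le C\sqrt\epsilon$ for large $t$.

In both cases, using $|X|/\sqrt t\le r\le\epsilon$,

$$
\big|\sqrt t\langle\omega\rangle-X\big|\le C\epsilon^{1/4}(1+|X|),\qquad \sqrt t\,\langle|\omega|^2\rangle\le\frac{C(1+|X|^2)}{\sqrt t}\le C\epsilon(1+|X|).
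$$

Together with (9) and (14), this bounds each quantity in (ii) by $C\epsilon^{1/4}(1+|X|)$. It remains to choose $\epsilon$ with $C\epsilon^{1/4}\le\gamma$. ∎

### B.5. Proof of Theorem 1

Let $c_1=\min_{|x|=1}\mathbb E|\dot\ell\cdot x|$, which is positive. Use the events of Lemma 3 with $\gamma=c_1/2$, and put $\Delta_i=\|\hat f_i-f^*\|_1$. On $\mathcal E_i$,

$$
\tfrac{c_1}{2}(|X_i|-1)\le\sqrt i\,\Delta_i\le C(1+|X_i|). \tag{15}
$$

Let $\Psi_i=i^{d/2}\sqrt{N_i}$. From (7) and the Hellinger bound $\int(\hat f_if^*)^{1/2}\le1-\Delta_i^2/8$, we get

$$
\mathbb E[\Psi_{i+1}\mid D_1,\dots,D_i]\le\Psi_i\exp\Big\{\frac{4d-i\Delta_i^2}{8i}\Big\}.
$$

If $i\Delta_i^2\ge4d$, the right side is at most $\Psi_i$. Otherwise, on $\mathcal E_i$, (15) gives $|X_i|\le C$, and Lemma 3(i) then gives $\Psi_i\le Ci^{d/4}$. In either case,

$$
\mathbb E[\Psi_{i+1}\mid D_1,\dots,D_i]\le\Psi_i+Ci^{d/4-1}\qquad\text{on }\mathcal E_i .
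$$

Fix $t$, let $n=\lceil\sqrt t\rceil$, and let $\mathcal G_i=\mathcal E_n\cap\dots\cap\mathcal E_i$. Then

$$
\mathbb E[\Psi_{i+1};\mathcal G_{i+1}]\le\mathbb E[\Psi_{i+1};\mathcal G_i]\le\mathbb E[\Psi_i;\mathcal G_i]+Ci^{d/4-1}.
$$

Since $\mathbb EN_n\le1$, we have $\mathbb E\Psi_n\le n^{d/2}\le Ct^{d/4}$. Summing from $n$ to $t-1$ gives $\mathbb E[\Psi_t;\mathcal G_t]\le Ct^{d/4}$. By Lemma 3(i),

$$
\mathbb E\big[e^{|X_t|^2/8};\mathcal G_t\big]\le C. \tag{16}
$$

Because $\Pr(\mathcal G_t^c)=o(t^{-1/2})$, this proves $X_t=O_P(1)$.

Next, $\mathbb EN_t\le1$ and Lemma 3(i) give $\Pr(\mathcal E_t,\,|X_t|^2>x)\le Ct^{d/2}e^{-x/4}$. Hence $\mathbb E[|X_t|^4;\mathcal E_t]\le C\log^2t$, and the Cauchy–Schwarz inequality yields

$$
\mathbb E\big[1+|X_t|^2;\ \mathcal E_t\setminus\mathcal G_t\big]\le Ct^{-1/4}\log t\to0. \tag{17}
$$

Now let $V_t$ be any random sequence such that

$$
|V_t|\le C\ \text{ always},\qquad \sqrt t\,|V_t|\le C(1+|X_t|)\ \text{ on }\mathcal E_t. \tag{18}
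$$

The part of $tV_t^2$ on $\mathcal G_t$ is bounded in $L^2$, by (16). The remainder tends to zero in $L^1$, by (17) and $t\Pr(\mathcal E_t^c)\to0$. So **(18) implies that $tV_t^2$ is uniformly integrable**. By (15), this applies to $V_t=\Delta_t$. ∎

### B.6. Proof of Theorem 2

Fix $\sigma\in(0,1)$, let $n\to\infty$, and put $n_0=\lfloor\sigma n\rfloor$. All $O_P$ and $o_P$ terms below are uniform over $n_0\le t\le n$ and $j\in J$. Sums run over $n_0<t\le n$ unless stated otherwise. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and let $\bar X_t=\Pi X_t$.

*Step 1: the path stays near $K$.* Ville's inequality, applied from time $n_0$, gives $\max_tN_t/N_{n_0}=O_P(1)$. Theorem 1 and Lemma 3(i) then give $\max_t|X_t|=O_P(1)$. Since $\gamma$ is arbitrary in Lemma 3(ii), we have $\sqrt t\,\mu_t(\psi_j)=a_j\cdot X_t+o_P(1)$.

In Case B, feasibility and $k(\pm)=0$ imply $a_+\cdot X_t=o_P(1)$. In both cases, therefore,

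$$
X_t=\bar X_t+o_P(1),\qquad \sqrt t\,\mu_t(\psi_j)=a_j\cdot\bar X_t+o_P(1). \tag{19}
$$

If $\mathcal H=\{0\}$, the proof is complete, so assume otherwise.

Feasibility, (19), the bound $\bar X_t=O_P(1)$, and Condition 4 give $a_j\cdot\bar X_t\le k(j)+\epsilon_n$ for $j\in J_0$, where $0\le\epsilon_n=o_P(1)$. The point $(\eta\bar X_t+\epsilon_nz_1)/(\eta+\epsilon_n)$ thus lies in $K$, and

$$
\operatorname{dist}(\bar X_t,K)=o_P(1). \tag{20}
$$

*Step 2: the size of the corrections.* By (7) and Lemma 3(i),

$$
\sum\lambda_t(s_t)\le\log(N_{n_0}/N_n)+\log(M_n/M_{n_0})\le O_P(1).
$$

By (6) and $z_1\in\mathcal H$,

$$
\sum\lambda_t(a)\cdot z_1=z_1\cdot(S_n-S_{n_0}-\theta_n+\theta_{n_0})=O_P(\sqrt n).
$$

For large $n$, coherence and Condition 4 give $\sqrt n\,s_t(j)-a_j\cdot z_1\ge\eta/2$ for all $j\in J_0$. Applying $\lambda_t$ and summing, we obtain

$$
\sum|\lambda_t|=O_P(\sqrt n). \tag{21}
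$$

*Step 3: the direction of the corrections.* Uniformly over $z$ in any bounded subset of $K$, Condition 4 gives $a_j\cdot z\le\sqrt t\,s_t(j)+o(1)$ for $j\in J_0$. Apply $\lambda_t$, and use (4) and (19). This yields

$$
\lambda_t(a)\cdot(z-\bar X_t)\le o_P(1)\,|\lambda_t|. \tag{22}
$$

*Step 4: coupling.* Let $(Y_u)_{u\ge\log\sigma}$ be the stationary process of (A4) in $\mathcal H$, so that each $Y_u$ has the law of $Z_K$. We have $d(e^{u/2}Y_u)=e^{u/2}(dW_u-d\Xi_u)$. Hence, for $x\in[\sigma,1]$,

$$
\sqrt x\,Y_{\log x}=\sqrt\sigma\,Y_{\log\sigma}+w(x)-\chi(x),
$$

where

$$
w(x)=\int_{\log\sigma}^{\log x}e^{u/2}\,dW_u,\qquad \chi(x)=\int_{\log\sigma}^{\log x}e^{u/2}\,d\Xi_u .
$$

The process $w$ is a standard Brownian motion started at time $\sigma$. By Donsker's theorem and Skorokhod's representation, we can couple the demands, for each $n$, with a copy of $(Y,w,\chi)$ so that

$$
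\sup_{\sigma\le x\le1}\big|n^{-1/2}\Pi(S_{\lfloor nx\rfloor}-S_{n_0})-w(x)\big|=o_P(1).
$$

The rest of the argument is pathwise, so the coupling need not be adapted.

*Step 5: comparison.* Define

$$
\chi_n(x)=n^{-1/2}\sum_{n_0<t\le nx}\Pi\lambda_t(a),\qquad \Gamma(x)=n^{-1/2}\Pi\theta_{n_0}-\sqrt\sigma\,Y_{\log\sigma}-\chi_n(x)+\chi(x).
$$

In both cases $\Pi(B_ta_+)=0$. So (6) and the coupling give, uniformly in $x$,

$$
\Gamma(x)=\sqrt x\,\big(\bar X_{\lfloor nx\rfloor}-Y_{\log x}\big)+o_P(1). \tag{23}
$$

The path $\Gamma$ is right-continuous and has finite variation. Applying $|b|^2-|b'|^2\le2b\cdot(b-b')$ at its jumps,

$$
|\Gamma(1)|^2-|\Gamma(\sigma)|^2\le-2\int_{(\sigma,1]}\Gamma\cdot d\chi_n+2\int_\sigma^1\Gamma\cdot d\chi .
$$

For the first term, use (23) and then (22) with $z=Y_{\log(t/n)}$. This is allowed because $\sup_{\log\sigma\le u\le0}|Y_u|=O_P(1)$. The term is at most $o_P(1)\,n^{-1/2}\sum|\lambda_t|$, which is $o_P(1)$ by (21).

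For the second term, use (23) and (20) to replace $\bar X_{\lfloor nx\rfloor}$ by its nearest point in $K$. The resulting integral is nonpositive by (A4). The error is $o_P(1)$ times the variation of $\chi$, which is finite and whose law does not depend on $n$.

Thus $|\Gamma(1)|\le|\Gamma(\sigma)|+o_P(1)$. By (19) and (23),

$$
|X_n-Y_0|\le\sqrt\sigma\,\big(|X_{n_0}|+|Y_{\log\sigma}|\big)+o_P(1).
$$

The sequence $(X_t)$ is tight by Theorem 1, and both $Y_0$ and $Y_{\log\sigma}$ have the law of $Z_K$. Letting $n\to\infty$ and then $\sigma\to0$ proves the theorem. ∎

### B.7. Proofs of Theorems 3 and 4

By Markov's inequality, $q^*$ and all orders lie in $[0,\bar q]$, where $\bar q=\sup_\Omega m/(1-\tau)$. Put $V_t=\tau-F^*(Q_{t+1})$. Since $\hat F_t$ is continuous, $V_t=(\hat F_t-F^*)(Q_{t+1})$. Hence $|V_t|\le\Delta_t$, so (18) holds and $tV_t^2$ is uniformly integrable.

Lemma 3(ii) and $X_t=O_P(1)$ give, uniformly in $q$,

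$$
\sqrt t\,(\hat F_t-F^*)(q)=X_t\cdot\int_0^qf^*\dot\ell+o_P(1).
$$

By the Cauchy–Schwarz inequality, $|\int_{q^*}^{Q_{t+1}}f^*\dot\ell|\le\sqrt{d\,|V_t|}=o_P(1)$. Therefore

$$
\sqrt t\,V_t=v\cdot X_t+o_P(1). \tag{24}
$$

The only properties of the orders used from here on are (18), (24), and $Q_{t+1}\in[0,\bar q]$.

*Theorem 3(i).* Let $\mathcal Q=\{q:F^*(q)=\tau\}$. Since $F^*$ is monotone,

$$
\mathcal R(q)\le(p+h)\operatorname{dist}(q,\mathcal Q)\,|F^*(q)-\tau|.
$$

The distance $\operatorname{dist}(Q_{t+1},\mathcal Q)$ is bounded. It tends to zero in probability, because $V_t$ does and $[0,\bar q]$ is compact. Hence

$$
R_t\le(p+h)\big(\mathbb E\operatorname{dist}(Q_{t+1},\mathcal Q)^2\big)^{1/2}\big(\mathbb EV_t^2\big)^{1/2}=o(t^{-1/2}).
$$

*Theorem 3(ii).* By monotonicity, the assumed inequality extends to $[0,\bar q]$ with a smaller constant. Thus

$$
\mathcal R(Q_{t+1})\le C|V_t|^{1+1/\nu}. \tag{25}
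$$

Since $1+1/\nu\le2$ and $\mathbb EV_t^2=O(1/t)$, the bound on $R_t$ follows.

*Theorem 4.* The first assertion follows from (24), Theorem 2, and uniform integrability. Integrating the assumed expansion of $F^*$ gives

$$
\mathcal R(q)\sim\frac{p+h}{(\nu+1)\varphi^{1/\nu}}\,|F^*(q)-\tau|^{1+1/\nu}\qquad(q\to q^*).
$$

Also, $Q_{t+1}\to q^*$ in probability. So $t^{(\nu+1)/(2\nu)}\mathcal R(Q_{t+1})$ converges in law to the same multiple of $|v\cdot Z_K|^{1+1/\nu}$. It is uniformly integrable by (25), and therefore its expectation converges to $\kappa$.

In both theorems, the statements about $c_T$ follow by summing over $t$. ∎

### B.8. Proof of Proposition 1

We do not rescale the index in this example. Let $\Omega=[-1,1]\cup[2,3]$, $\omega^*=0$, and $\tau=1/4$, and let $\mu_0$ be uniform. On $[0,1]$, set

$$
f^\omega(\xi)=1+\frac\omega4\cos(2\pi\xi)+\frac{\omega^2}{4}(2\xi-1)\,\mathbf 1\{|\omega|\le1\}.
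$$

These densities take values in $[1/4,7/4]$ and are smooth in $\omega$ near zero, with $I=1/32$. They depend continuously on $\omega$ in the compact set $\Omega$, and only $\omega=0$ gives the uniform law. So Conditions 1 and 2 hold, as do the smoothness and soundness conditions of ST.

We have $\psi_+(\omega)=\omega^2/24$ on $[-1,1]$ and $\psi_+=0$ on $[2,3]$. Let the only nonvacuous bound be $\overline m_t=1/2+e^{-t^2}$, which is coherent. The uniform belief on $[2,3]$ is strictly feasible in every period. By (A1) and (A2), the updates exist and $\mu_t\propto e^{L_t-\Lambda_t\psi_+}$ for finite numbers $\Lambda_t\ge0$.

Since $|L_t|\le t\log4$ and $\psi_+$ vanishes on $[2,3]$, we have $\mu_t\le16^t$ everywhere. Feasibility gives $\int_{-1}^1\omega^2\mu_t\,d\omega\le24e^{-t^2}$. Splitting at $|\omega|=e^{-t^2/3}$, we find on every sample path that

$$
\mu_t\{|\omega|\le1\}\le(2\cdot16^t+24)\,e^{-t^2/3}\to0 .
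$$

For $\omega\in[2,3]$, we have $F^\omega(1/4)=1/4+\omega/(8\pi)\ge1/4+1/(4\pi)$. Since $\hat f_t\le7/4$, it follows that $Q_{t+1}\le1/4-1/(7\pi)+o(1)$, uniformly over sample paths. Here $\mathcal R(q)=(p+h)(q-1/4)^2/2$, so

$$
\liminf_Tc_T\ge\frac{p+h}{98\pi^2}>0.\qquad∎
$$

### B.9. Proofs of Corollaries 1 and 2

*Corollary 1.* If $x_++x_->0$, Condition 4 holds in Case A with any $z_1$ interior to the slab $K$. Otherwise it holds in Case B.

The component of $Z_K$ along $a_+/|a_+|$ is a standard normal variable conditioned on $[-x_-,x_+]$, and it is zero in Case B. The orthogonal components are standard normal and independent of it. Integration by parts gives the second moment of the first component as

$$
1-\frac{x_+\phi(x_+)+x_-\phi(x_-)}{\Phi(x_+)-\Phi(-x_-)} .
$$

The share of $|v|^2$ in the direction of $a_+$ is $\varrho^2$, and the formula follows. ∎

*Corollary 2.* Let $d'=\dim\mathcal H$. The bound is trivial if $d'=0$. Otherwise, since $K$ is convex and contains zero, the function

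$$
x\mapsto\int_{xK}e^{-|z|^2/2}\,dz=x^{d'}\int_Ke^{-x^2|z|^2/2}\,dz
$$

is nondecreasing for $x>0$. Differentiating at $x=1$ gives $\mathbb E|Z_K|^2\le d'$, with equality if $K$ is a cone. Hence $\mathbb E(v\cdot Z_K)^2\le d|v|^2$, that is, $\kappa\le d\kappa_0$.

For sharpness, fix a unit vector $e_0$ and a small angle $\vartheta>0$. Choose linearly independent $e_1,\dots,e_d$ such that the cone $K_0=\{z:e_i\cdot z\le0,\ 1\le i\le d\}$ lies within angle $\vartheta$ of $e_0$. Choose distinct points $u_0=\tau,u_1,\dots,u_d$ in $(0,1)$.

Let $w:[0,1]\to\mathbb R^d$ be constant on the cells cut out by these points, with $\int_0^1w=0$ and $\int_{u_i}^1w=\epsilon e_i$ for $0\le i\le d$. Put $\Sigma=\int ww^\top$. For small $\epsilon>0$, the matrix $\mathrm{Id}-\Sigma$ is positive definite. Let $\tilde w$ consist of $d$ bounded orthonormal functions, each of which integrates to zero on every cell. Define

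$$
\dot\ell=w+(\mathrm{Id}-\Sigma)^{1/2}\tilde w,\qquad f^\omega=1+\omega\cdot\dot\ell,
$$

for $\omega$ in a small closed ball around $\omega^*=0$, with a uniform prior.

Conditions 1 and 2 hold, with $I=\mathrm{Id}$, $v=-\epsilon e_0$, and $a_{u_i}=\epsilon e_i$. Impose the exact tail bounds $b_t(u_i)=1-u_i$ for $1\le i\le d$, together with vacuous mean bounds. Condition 4 then holds in Case A with $K=K_0$. Therefore

$$
\kappa/\kappa_0\ge\cos^2\vartheta\;\mathbb E|Z_K|^2=d\cos^2\vartheta.\qquad∎
$$

### B.10. Proof of Theorem 5

We have $U^\omega(q)=(p+h)\int_0^qF^\omega(x)\,dx+p(m(\omega)-q)$. The derivative of the objective in (8) is therefore a positive multiple of

$$
\int e^{\alpha U^\omega(q)}\big(F^\omega(q)-\tau\big)\mu_t(\omega)\,d\omega .
$$

This is negative at $q=0$ and positive for $q>\bar q$. So the order $Q=Q_{t+1}$ lies in $(0,\bar q]$, and the derivative vanishes there.

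Put $w(\omega)=\exp\{\alpha(U^\omega(Q)-U^0(Q))\}$. By (9) and the boundedness of $m$,

$$
c\le w\le C,\qquad |w(\omega)-1|+|F^\omega(Q)-F^*(Q)|\le C(|\omega|\wedge1).
$$

With $V_t=\tau-F^*(Q)$, the first-order condition becomes

$$
\mu_t(w)\,V_t=(\hat F_t-F^*)(Q)+O\big(\mu_t(|\omega|^2\wedge1)\big).
$$

Lemma 3(ii) now gives (18). Together with $X_t=O_P(1)$, it also shows that the error term is $o_P(t^{-1/2})$ and that $\mu_t(w)\to1$ in probability. Hence (24) follows as before, and the rest of B.7 applies without change. ∎
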